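# Honest Inference for Synthetic Controls without a Time Split

Claude

*Autonomous unpublished manuscript*

## What the Fitted Residuals Certify under Gaussian Noise

**Abstract.** A synthetic control is judged by its pre-treatment fit, but that fit is measured on the periods that chose the weights, and noisy donors can conceal a systematic imbalance. We bound how much they conceal. The panel has arbitrary mean paths and Gaussian disturbances that are independent over time, with an unknown nonsingular covariance across units. The weights minimise squared error under a fixed convex constraint or penalty. When the fit is not exact, the true imbalance is at most an observable multiple of the fitted residual plus an observable noise term, with a prescribed probability in finite samples. The multiple is the reciprocal of a Clopper–Pearson limit and is finite when there are at least two residual degrees of freedom. For simplex weights with $J$ donors, $n$ effective periods and $\nu$ residual degrees of freedom, it is at most $(1+o(1))n/\nu$ when $\nu\gg\log n+\log\log J$. This factor cannot be reduced in the worst case. The result gives an honest interval around the full-sample estimator when post-treatment bias is bounded relative to the true pre-treatment imbalance, as it is in a factor model with bounded leverage. The interval extends to serial dependence between the fitting and post-treatment periods, provided the covariance is separable in time and units and its time component has a bounded condition number.

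## 1. Introduction

The case for a synthetic control rests on how closely it tracks the treated unit before the intervention (Abadie and Gardeazabal, 2003; Abadie et al., 2010). Its bias depends on something else, namely the difference between the two units' mean paths. The two can be far apart, because the weights may use the donors' noise to cancel a difference in means. Existing bounds on this overfitting involve unknown noise levels and grow with the donor pool, so they cannot be read off a fitted model.

Spruk (2026a) avoids the problem by fitting the weights on an early block of periods and assessing them on a later one. His interval has finite-sample coverage under a stated bound on the bias. It leaves three questions. The first is whether anything exact can be said about the residuals of weights fitted to the whole window, for which he offers only a regression analogy. The second is whether a good fit can itself limit the bias. The third is what can be done when serial dependence reaches back into the fitting periods, where his conditioning argument fails.

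This paper answers the first two questions in his Gaussian model with a nonsingular covariance, and the third for separable covariances. Let $r$ be the fitted residual vector, and let $\delta(\widehat w)$ and $\omega(\widehat w)$ be the mean and the noise scale of the gap at the fitted weights. An independent replicate of the pre-treatment window would show the gap $\delta(\widehat w)+\omega(\widehat w)h$, with $h$ standard normal. Theorem 1 shows that a nonzero residual can stand in for that replicate:
$$
r/q=\delta(\widehat w)+\omega(\widehat w)h\qquad\text{for some }q\text{ with }\widehat q\le q\le1.
$$
With a prescribed probability, $h$ can be taken in any prespecified closed set whose normal probability exceeds an explicit level. The limit $\widehat q$ is observable. For simplex weights it depends on the data only through the number of active donors. The mean paths, the number of factors and the covariance across units need not be known, and the treated unit need not lie in the donors' convex hull.

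To first order, the reported fit should be multiplied by $n/\nu$ before it is used to judge bias, where $\nu=n+1-s$ and $s$ donors receive positive weight. We turn this rule into a finite-sample interval. We also construct panels in which the whole factor is needed by every honest procedure.

Section 2 reviews earlier work. Section 3 states the results for independent periods and Section 4 treats serial dependence. Section 5 discusses the limits of the guarantees and Section 6 concludes. Appendix A contains the proofs.

## 2. Related Literature

### 2.1 Imperfect Fit and Overfitting

Abadie et al. (2010) bound the bias of an exactly fitting synthetic control in a factor model. Ben-Michael et al. (2021) and Abadie and Zhao (2021) give related finite-sample bounds. These contain a noise parameter and a term that increases with $J$. Ferman and Pinto (2021) and Ferman (2021) study imperfect fit asymptotically, and Abadie and Vives-i-Bastida (2022) illustrate overfitting by simulation. Spruk (2026b) treats the systematic misfit of the fitted weights as a sensitivity parameter because it is not separately identified from noise. Corollary 1 gives an upper confidence bound for misfit of this kind.

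### 2.2 Inference and Bounded Bias

Chernozhukov et al. (2021) rely on residuals that are exchangeable or stationary over time, and Liu and Xu (2026) on exchangeability across units. Cattaneo et al. (2021) bound the deviation of the weights from a pseudo-true value and model the out-of-sample error separately. Our sampling model and anchored estimator are those of Spruk (2026a). Adding a worst-case bias to a sampling radius is standard (Armstrong and Kolesár, 2018), and our restriction is a Euclidean version of the relative-magnitudes class of Rambachan and Roth (2023).

### 2.3 Residuals of Convex Estimators

Pouliot and Xie (2022) show that simplex weights use one degree of freedom fewer than the number of active donors. The factor $n/\nu$ is familiar from generalised cross-validation. Bellec and Shen (2022), Bellec (2023) and Celentano et al. (2023) justify such corrections for convex estimators with identically distributed, centred Gaussian covariates, under proportional dimensions and further regularity conditions; see also Bellec (2026). These are the closest earlier results. They do not allow each regressor its own deterministic path, which is the source of bias here.

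The auxiliary problem in our proof comes from Gordon (1985), as used by Stojnic (2013) and Thrampoulidis et al. (2015). That method compares the optimal values of two random problems. We compare the densities of their solutions, using the Kac–Rice formula. Taylor et al. (2016) and Asgari et al. (2025) apply that formula to regression estimators in other ways. Our expansion of an expected determinant is the device of Marcus et al. (2015).

### 2.4 Addition to the Literature

To our knowledge, Theorem 1 gives the first finite-sample bound on the true imbalance of a full-sample synthetic control that is computable without information on the noise covariance or the mean paths. The technical step is Lemma 4. It shows that the two solution densities can be expanded so that their terms differ by explicit binomial and gamma factors.

## 3. Theory

### 3.1 Setting and Restrictions

Unit 1 is treated and units $2,\dots,J+1$ are donors. There are $T_0$ pre-treatment periods and a set $\mathcal Q$ of $m$ post-treatment periods. We observe $Y_{it}=Y_{it}(0)+\tau_t\mathbf 1\{i=1,t\in\mathcal Q\}$. The effects are fixed and the target is $\theta=m^{-1}\sum_{t\in\mathcal Q}\tau_t$.

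**Assumption 1 (Sampling).** *$Y_{it}(0)=\mu_{it}+\mathcal E_{ti}$, where the means are deterministic and the matrix $\mathcal E$ is centred Gaussian with $\operatorname{Cov}(\mathcal E_{ti},\mathcal E_{sk})=\Xi_{ts}\Omega_{ik}$. The matrix $\Omega$ is unknown and positive definite.*

Throughout Section 3, $\Xi=I$, so the periods are independent.

Fix a matrix $Z$ of deterministic pre-treatment regressors and an anchor $\lambda$ in its column space. The de-meaned estimator has a constant $Z$ and a uniform $\lambda$. The estimator without an intercept has an empty $Z$ and $\lambda=0$. Any other fixed anchor can be used by adding it to $Z$.

Put $n=T_0-\operatorname{rank}Z$ and suppose $n\ge2$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the column space of $Z$, extended by zeros over $\mathcal Q$. Let $Y_1$ be the treated unit's path and $Y_c$ the matrix of donor paths, and set $y=Q'Y_1$ and $X=Q'Y_c$.

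**Assumption 2 (Fitting rule).** *The weights are a measurable solution*
$$
\widehat w\in\arg\min_w\ \tfrac12\|y-Xw\|^2+g(w),\tag{1}
$$
*where $g$ is a nonrandom proper closed convex function, possibly infinite outside a constraint set, and the minimum is always attained.*

This includes the simplex constraint and lasso, ridge or entropy penalties with fixed tuning constants. With $c=(-\lambda',m^{-1}\mathbf 1_m')'$, the anchored estimator is
$$
\widehat\theta=c'(Y_1-Y_c\widehat w).
$$
For a fixed $w$, define the true imbalance, the bias and the noise scale by
$$
\delta(w)=Q'(\mu_1-\mu_cw),\qquad\beta(w)=c'(\mu_1-\mu_cw),\qquad\omega^2(w)=(1,-w')\,\Omega\,(1,-w')'.
$$

**Assumption 3 (Counterfactual discrepancy).** *For known $L,\Lambda\ge0$, $|\beta(w)|\le L+\Lambda\|\delta(w)\|$ whenever $g(w)<\infty$.*

The drift and curvature classes of Spruk (2026a), imposed at every admissible $w$, give the case $\Lambda=0$. Factor models give $L=0$. Suppose that $\mu_{it}$ is the sum of a unit effect, a time effect and $\ell_i'f_t$, that the weights sum to one, and that the estimator is de-meaned. The Cauchy–Schwarz inequality then gives Assumption 3 whenever
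$$
\Lambda^2\ge(\bar f_{\rm post}-\bar f_{\rm pre})'\Big\{\sum_{t\le T_0}(f_t-\bar f_{\rm pre})(f_t-\bar f_{\rm pre})'\Big\}^{-1}(\bar f_{\rm post}-\bar f_{\rm pre}),
$$
provided the inverse exists. The right side is the leverage of the post-treatment factors. The loadings are unrestricted and the factors may trend.

### 3.2 What the Fitted Residuals Certify

Let $r=y-X\widehat w$ and $R=\|r\|$. For fixed $X$, the residual is the same for all solutions of (1) and is a Lipschitz function of $y$. Its derivative $D$ exists almost surely, and the residual degrees of freedom are $\nu=\operatorname{tr}D$. For simplex weights with $s$ active donors and $R>0$, almost surely $\nu=n+1-s$.

For $1\le j\le n-1$, let $q_\epsilon(j)$ be the lower confidence limit of Clopper and Pearson (1934), which solves
$$
\mathbb P\{\operatorname{Bin}(n-1,q)\ge j\}=\epsilon,
$$
and put $q_\epsilon(0)=0$. Given an error probability $\gamma\in(0,1)$, define
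$$
K=\sqrt n+\sqrt{2\log(2/\gamma)}+K_J,\qquad\epsilon=\frac{\gamma}{21\sqrt{K^2+4n}},\qquad\widehat q=q_\epsilon\big((\lfloor\nu\rfloor-1)_+\big).\tag{2}
$$
In general $K_J=\sqrt{J+1}$. For unpenalised simplex weights, $K_J$ is the smaller of $\sqrt{J+1}$ and $\sqrt{n+1}+\sqrt{2n\log J}$.

**Theorem 1 (The fitted residual as a replicate).** *Let Assumptions 1 and 2 hold with $\Xi=I$. Let $\mathcal H\subset\mathbb R^n$ be a nonrandom closed set with standard normal probability at least $1-\epsilon$. With probability at least $1-\gamma$, either $R=0$ or there is a $q\in(0,1]$ with $q\ge\widehat q$ such that*
$$
\frac{r/q-\delta(\widehat w)}{\omega(\widehat w)}\in\mathcal H.\tag{3}
$$

The set $\mathcal H$ may depend on the unknown means and covariance. The theorem says that overfitting acts like a shrinkage of the whole gap by one scalar, and that the degrees of freedom limit this shrinkage. With $n=30$, sixteen donors, seven of them active and $\gamma=0.05$, the limit $1/\widehat q$ is about $2.2$. With a million donors and the same number active, it is about $2.4$.

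To use (3) we also need an upper bound on the noise scale. The same calculation supplies one.

**Proposition 1 (Noise scale).** *Let Assumptions 1 and 2 hold with $\Xi=I$. For $1\le k\le n-1$,*
$$
\mathbb E\Big[\prod_{i=1}^k\frac{(\nu-i)_+\,\omega(\widehat w)}{\sqrt{n+1-i}\;R}\,;\ R>0\Big]\le1.
$$
*Hence $\mathbb P\{R>0,\ \omega(\widehat w)>\bar\omega\}\le\gamma$, where*
$$
\bar\omega=R\min_{1\le k<\nu}\Big(\frac n\gamma\prod_{i=1}^k\frac{\sqrt{n+1-i}}{\nu-i}\Big)^{1/k}
$$
*and an empty minimum is infinite.*

From now on, all bounds and half-lengths are set to infinity when $R=0$ or $\nu<2$. We write $z_p$ and $\chi_{k,p}$ for the $p$-quantiles of the standard normal law and of the chi law with $k$ degrees of freedom.

**Corollary 1 (True imbalance).** *Let Assumptions 1 and 2 hold with $\Xi=I$. For each fixed orthogonal projector $\Pi$ of rank $k$, with probability at least $1-2\gamma$,*
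$$
\|\Pi\,\delta(\widehat w)\|\le\|\Pi r\|/\widehat q+\chi_{k,1-\epsilon}\,\bar\omega.
$$

In the factor model above with at most $k\le n$ factors, $\delta(w)$ lies in a fixed subspace of dimension $k$. Hence $\|\delta(\widehat w)\|\le R/\widehat q+\chi_{k,1-\epsilon}\bar\omega$, and the subspace need not be known. With $k=n$ the bound holds for all mean paths.

### 3.3 Finite-Sample Inference

Let $0<2\gamma<\alpha<1/2$ and $z^*=z_{1-(\alpha-2\gamma)/2}$. Define
$$
C=\Big[\widehat\theta\pm\Big\{L+\Lambda R/\widehat q+\big(\Lambda z_{1-\epsilon/2}+z^*\|c\|\big)\bar\omega\Big\}\Big].\tag{4}
$$
A confidence set is *honest* if it covers $\theta$ with probability at least $1-\alpha$ under every law that satisfies the maintained assumptions.

**Theorem 2 (Validity without a split).** *Under Assumptions 1–3 with $\Xi=I$, the interval $C$ is honest for every $n\ge2$, $m\ge1$ and $J\ge1$.*

The number of factors does not appear in (4), because only two directions of the imbalance matter for the bias, one for each sign.

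**Corollary 2 (Length).** *Fix $\alpha$ and $\gamma$, and let $\nu_n/\log(n/\epsilon)\to\infty$. Uniformly on the event $\{R>0,\ \nu\ge\nu_n\}$, we have $1/\widehat q\le(1+o(1))n/\nu$, and the half-length of $C$ is at most*
$$
L+(1+o(1))\Big(\Lambda+\frac{z^*\|c\|}{\sqrt n}\Big)\frac n\nu\,R.\tag{5}
$$
*The condition holds if $\nu_n\gg\log n+\log J$. For unpenalised simplex weights it holds if $\nu_n\gg\log n+\log\log(3J)$.*

### 3.4 Sharpness

**Theorem 3 (The factor is necessary).** *Consider unpenalised simplex weights under Assumptions 1–3 with $\Xi=I$, $L=0$ and $\Lambda>0$.*

*(i) For every $q\in(0,1)$ there is a sequence of panels with $n\to\infty$ and $J=\lceil\exp(n^6)\rceil$ in which $\|\delta(\widehat w)\|=1$ and, in probability, $\nu/n\to q$ and $nR/\nu\to1$. In these panels every honest confidence set, of whatever form, has diameter at least $2\Lambda$ with probability at least $1-2\alpha$.*

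*(ii) Fix $n$. Suppose that $\psi$ is nonincreasing and that an interval equal to $[\widehat\theta\pm\psi(\nu)R]$ on $\{R>0\}$ is honest for every $J$. Then $\psi(\nu)\ge\Lambda/q_\alpha(\nu-1)$ for $\nu=1,\dots,n$. In particular $\psi(1)=\infty$.*

The panels in part (i) satisfy the condition of Corollary 2. If the bias term dominates, so that $\|c\|=o(\Lambda\sqrt n)$, the length of $C$ in them is at most $(2+o_P(1))\Lambda$ and meets the lower bound.

Part (ii) shows that the binomial limit belongs to the problem. In the example after Theorem 1, with $\alpha=0.05$, a factor valid for all donor pools cannot be below about $1.6$. The difference from our factor is the use of the level $\epsilon$ in place of $\alpha$.

## 4. Bounded Serial Dependence

Under serial dependence, the noise that the weights have fitted predicts the noise after treatment. Theorem 1 bounds the fitted noise in any fixed direction, so it also bounds this predictable part.

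Suppose that the condition number of $\Xi$ is at most a known $\varrho\ge1$. The matrix is otherwise unknown, so it may include unequal variances and correlation at any lag. A common first-order autoregression with coefficient at most $\bar\phi$ in absolute value satisfies this with $\varrho=\{(1+\bar\phi)/(1-\bar\phi)\}^2$. Put
$$
A^2=\Lambda^2+\|c\|^2,\qquad\Lambda_\varrho=\Lambda+(\varrho-1)A,\qquad S_\varrho^2=\|c\|^2+\varrho(\varrho-1)A^2.
$$

**Theorem 4 (Dependence that reaches the fitting periods).** *Under Assumptions 1–3, with $\Xi$ positive definite and of condition number at most $\varrho$, the interval*
$$
\Big[\widehat\theta\pm\Big\{L+\Lambda R+\Lambda_\varrho\big(1/\widehat q-1\big)R+\big(\Lambda_\varrho z_{1-\epsilon/2}+z^*S_\varrho\big)\bar\omega\Big\}\Big]
$$
*is honest.*

At $\varrho=1$ this is (4). No buffer of excluded periods is needed, and no condition is placed on the post-treatment disturbances given the fitting sample.

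## 5. Discussion

Assumption 3 is an identifying restriction. A factor that is absent before treatment and active afterwards has infinite leverage and must be covered by $L$. Theorem 1 does not use this assumption. It removes the separate concern that the observed fit overstates the true one.

The proofs require Gaussian disturbances and a criterion of the form (1). They do not cover predictor weights or penalties chosen from the data. Theorem 4 requires a separable covariance, which excludes different autoregressive coefficients for different units. An exact fit certifies nothing under our bounds.

The constants are conservative when $\nu$ is small or $\varrho$ is large, and a time split may give a shorter interval in a very short panel. We report no simulations. The sharpness result is a worst-case statement that uses very large donor pools, and we do not know whether the remaining dependence of $\epsilon$ on $J$ is necessary.

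## 6. Conclusion

In a Gaussian panel with independent periods, the residuals of an inexact convex fit and their degrees of freedom bound the true imbalance of a synthetic control, whatever the mean paths. Under a bound on extrapolation, the same periods can therefore choose the weights and calibrate an honest interval. The number of active donors should be reported with the pre-treatment fit, since it limits how far that fit may understate the imbalance.

## Appendix A. Proofs

### A.1 Preliminaries

*Degrees of freedom on the simplex.* Let $\mathcal S$ be the active set, and let $\Pi_{\mathcal S}$ project onto the orthogonal complement of the differences $X_i-X_k$, $i,k\in\mathcal S$. The optimality conditions make $r$ orthogonal to these differences, so $r=\Pi_{\mathcal S}(y-X_i)$ for $i\in\mathcal S$. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree, and there are finitely many sets $\mathcal S$. Hence $D=\Pi_{\mathcal S}$ almost surely. Since $X$ has a density, the differences have rank $\min\{s-1,n\}$. Thus $R>0$ implies $s\le n$ and $\nu=n+1-s$.

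We use the Kac–Rice formula (Azaïs and Wschebor, 2009) in the following Lipschitz form.

**Lemma 1.** *Let $U$ be a standard normal vector. For $o$ in an open subset of $\mathbb R^N$, let $\Phi(o)=T(o)U+b(o)\in\mathbb R^N$, where $T$ and $b$ are locally Lipschitz and $T(o)$ has rank $N$. Let $p_o$ be the density of $\Phi(o)$. For Borel $f\ge0$,*
$$
\mathbb E\sum_{o:\Phi(o)=0}f(o,U)=\int p_o(0)\,\mathbb E\big[f(o,U)\,|\det\partial_o\Phi|\ \big|\ \Phi(o)=0\big]\,do.
$$

*Proof.* By a countable partition we may assume that the same $N$ columns $T_1$ of $T=(T_1,T_2)$ are invertible throughout. Split $U$ accordingly. A zero satisfies $U_1=\Psi(o):=-T_1^{-1}(T_2U_2+b)$. Write $\varphi$ for a standard normal density. For fixed $U_2$, the area formula (Evans and Gariepy, 2015, Section 3.3) shows that the expectation over $U_1$ is
$$
\int f\,\varphi(\Psi)\,|\det\partial_o\Psi|\,do.
$$
Almost everywhere $\partial_o\Psi=-T_1^{-1}\partial_o\Phi$. Finally, $\varphi(\Psi)\varphi(U_2)/|\det T_1|$ is the joint density of $(\Phi(o),U_2)$ at $(0,U_2)$. Integrate over $U_2$. ∎

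### A.2 Two Systems of Equations

Let $\Xi=I$, $d=J+1$ and $p=n-1$, and let $\varphi_k$ be the standard normal density on $\mathbb R^k$. Put
$$
v=\Omega^{1/2}(1,-w')',\qquad\mathsf Y=[y,X]\,\Omega^{-1/2}=M+G,
$$
where $M$ is deterministic and $G$ has independent standard normal entries. Then $y-Xw=\mathsf Yv$, $\delta(w)=Mv$ and $\omega(w)=\|v\|$. The vectors $v$ form an affine hyperplane that misses the origin. Define $\tilde g(v)=g(w)$ on this hyperplane and $\tilde g=\infty$ elsewhere.

For $z\in\mathbb R^d$, let $v(z)$ minimise $\frac12\|v-z\|^2+\tilde g(v)$, and let $\zeta(z)=z-v(z)$. The map $z\mapsto(v,\zeta)$ is a bijection onto the graph of $\partial\tilde g$, and $v$ is the 1-Lipschitz gradient of a convex function (Moreau, 1965). Its derivative $B$ therefore exists almost everywhere and is symmetric with $0\preceq B\preceq I$.

On the open set $\mathcal Z=\{z:\zeta'v<0\}$ define the locally Lipschitz functions
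$$
R=(-\zeta'v)^{1/2},\qquad u=-\zeta/R,\qquad\omega=\|v\|,\qquad e=v/\omega,\qquad P=I-ee'.
$$
Note that $u'v=R$. For $a\in S^{n-1}$, let the columns of $V$ be an orthonormal basis of $a^\perp$, chosen smoothly in each chart. Nothing below depends on this choice.

The *fitted system* in the unknown $(a,z)\in S^{n-1}\times\mathcal Z$ is
$$
\mathsf Y'a-u=0,\qquad V'\mathsf Yv=0.\tag{6}
$$
It says that $\mathsf Yv=Ra$ and $\mathsf Y'\mathsf Yv+\zeta=0$. Its solutions thus correspond one to one with the solutions of (1) that have a nonzero residual, and $r=Ra$.

Let $\xi\in\mathbb R^d$ and $h\in\mathbb R^n$ be independent standard normal vectors. The *auxiliary system* is
$$
M'a+\xi+(a'h)e-u=0,\qquad V'(Mv+\omega h)=0.\tag{7}
$$
Write $x=a'h$ and $\kappa=a'Mv+\omega x$. At a solution, $Mv+\omega h=\kappa a$ and $\kappa+\xi'v=R$.

**Lemma 2.** *For every $(\xi,h)$, system (7) has at most one solution with $x>0$ and $\kappa>0$.*

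*Proof.* Define
$$
\mathcal L(v)=\tfrac12\big(\big\|Mv+\|v\|h\big\|+\xi'v\big)_+^2+\tilde g(v),\qquad
\mathcal L_a(v)=\tfrac12\big(a'Mv+\|v\|\,a'h+\xi'v\big)_+^2+\tilde g(v).
$$
Then $\mathcal L\ge\mathcal L_a$. At a solution with $x>0$, the function $\mathcal L_a$ is convex and has the subgradient $Ru+\zeta=0$ at $v$. Since $\kappa>0$, also $\mathcal L_a(v)=\mathcal L(v)$. For a second such solution $(a^*,z^*)$,
$$
\mathcal L(v^*)\ge\mathcal L_a(v^*)\ge\mathcal L_a(v)=\mathcal L(v).
$$
By symmetry these are equalities. Because $\kappa^*>0$ and $\kappa^*+\xi'v^*=R^*>0$, the first equality forces $a=a^*$.

Suppose $v\ne v^*$. The two vectors are not proportional, so the norm is strictly convex on the segment joining them. At its midpoint the bracket in $\mathcal L_a$ is strictly below $(R+R^*)/2$. Hence $\mathcal L_a$ there is strictly below its minimum, which is impossible. So $v=v^*$, and (7) then determines $u$, $R$, $\zeta$ and $z$. ∎

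For symmetric $d\times d$ matrices $N$, put
$$
\Delta(N)=\det\{I-B+(uu'+N)B\}.
$$
This equals $\det\{I-B+B^{1/2}(uu'+N)B^{1/2}\}$, so it is nonnegative when $N\succeq0$. Let $W=V'\mathsf Y$ and $\bar W=V'MP$.

**Lemma 3.** *Suppose $B$ exists at $z$. At a solution of (6), the absolute Jacobian of that system is $\frac12R^{p-d}\Delta(W'W)$. At a solution of (7) with $x,\kappa>0$, the absolute Jacobian of that system is*
$$
\tfrac12\kappa^pR^{-d}\,\Delta\Big(\frac R\kappa\bar W'\bar W+\frac{Rx}\omega P\Big).
$$

*Proof.* Move $a$ in the direction $V\dot a$ and $z$ in the direction $\dot z$. Let $u_z$ and $R_z$ be derivatives in $z$. Differentiating $V'a=0$ gives $\dot V'a=-\dot a$. At a solution of (7) we have $V'h=-V'Me$, so $V'(M+he')=\bar W$. The two equations of (7) therefore have derivatives
$$
\bar W'\dot a+\{(x/\omega)PB-u_z\}\dot z,\qquad-\kappa\dot a+\bar WB\dot z.
$$
The same expressions hold for (6) with $(\bar W,x,\kappa)$ replaced by $(W,0,R)$.

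Since $-Ru_z=I-B+uR_z$, a Schur complement gives the absolute Jacobian
$$
\kappa^pR^{-d}\,|\det(I-B+uR_z+NB)|,
$$
where $N$ is the argument of $\Delta$ in the statement. In both cases $Nv=0$. Let $\mathcal A=I-B+(uu'+N)B$, so that $v'\mathcal A=v'(I-B)+Ru'B$. Differentiating $R^2=-\zeta'v$ gives $2RR_z=-v'(I-B)+Ru'B$. Hence
$$
I-B+uR_z+NB=\Big(I-\frac{uv'}{2R}\Big)\mathcal A,
$$
and the first factor has determinant $1/2$. ∎

### A.3 Comparing the Two Systems

*Expected determinants.* For fixed $(a,z)$, expand
$$
\Delta(s\bar W'\bar W+s'P)=\sum_{i=0}^p\sum_{l\ge0}c_{il}\,s^i(s')^l.
$$
The coefficients are nonnegative. To see this, write each positive semidefinite summand in the symmetric form of $\Delta$ as a sum of rank-one matrices and apply the Cauchy–Binet formula.

Given that (6) holds at $(a,z)$, the rows $W_k'$ of $W$ are independent Gaussian vectors. Their means $\bar W_k'$ are the rows of $\bar W$, and their covariance is $P$. The function $\Delta$ is affine along every rank-one direction. Writing $\partial_N$ for the derivative in the direction $N$, which is linear in $N$, we have
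$$
\Delta(sW'W)=\prod_{k=1}^p(1+s\,\partial_{W_kW_k'})\,\Delta(0).
$$
Taking expectations replaces $W_kW_k'$ by $\bar W_k\bar W_k'+P$. Choosing the mean term from $i$ factors and $P$ from $l$ of the others gives $\binom{p-i}{l}\,l!\,c_{il}\,s^{i+l}$. With $j=p-i-l$,
$$
\mathbb E\big[\Delta(sW'W)\mid(6)\big]=\sum_{j+l\le p}\varpi_{jl}\,s^{p-j},\qquad\varpi_{jl}=\frac{(j+l)!}{j!}\,c_{p-j-l,\,l}\ge0.\tag{8}
$$

*Uniqueness and degrees of freedom.* The two left sides of (6) are independent, with joint density $\varphi_d(u-M'a)\,\omega^{-p}\varphi_p(V'Mv/\omega)$ at zero. Define the measure
$$
d\mathfrak m=\tfrac12R^{p-d}\,\varphi_d(u-M'a)\,\omega^{-p}\varphi_p(V'Mv/\omega)\,da\,dz.
$$
Apply Lemma 1 to (6) in charts of the sphere. The integrand is locally bounded, so almost surely every compact set contains finitely many solutions. The solutions of (1) form a convex set and share $r$ and $\zeta$. There is therefore almost surely exactly one solution of (6) when the residual is nonzero. Lemma 1 also shows that, almost surely, $B$ exists there and $\mathcal A=I-B+\mathsf Y'\mathsf YB$ is invertible. Here we use $\mathsf Y'\mathsf Y=uu'+W'W$, which gives $\det\mathcal A=\Delta(W'W)$.

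Replacing $y$ by $y+\dot y$ changes the optimality condition to
$$
\mathsf Y'\mathsf Yv(z)+\zeta(z)=-\mathsf Y'\dot y.
$$
The left side is continuous and has the invertible derivative $\mathcal A$ at the solution. By Brouwer's theorem, for small $\dot y$ the equation has a solution $z-\mathcal A^{-1}\mathsf Y'\dot y+o(\|\dot y\|)$. Thus $D=I-H$, where
$$
H=\mathsf YB\mathcal A^{-1}\mathsf Y'=\mathsf YB^{1/2}\big(I-B+B^{1/2}\mathsf Y'\mathsf YB^{1/2}\big)^{-1}B^{1/2}\mathsf Y'.
$$
In particular $D$ is symmetric with $0\preceq D\preceq I$, and
$$
\frac{\Delta(sW'W)}{\Delta(W'W)}=\det\{I+(s-1)V'HV\}=\sum_{j=0}^p\pi_j\,s^{p-j}.\tag{9}
$$
Here $(\pi_j)$ is the law of a sum of independent Bernoulli variables whose means are the eigenvalues of $V'DV$. Its mean is $\nu-a'Da\ge\nu-1$.

To state the comparison, put $t=(a'Mv-R)/\omega$. For $\Theta>0$, let $x$ be the positive root of $x(t+x)=\Theta$. Then $\kappa=a'Mv+\omega x=R+\omega(t+x)>R$. Set
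$$
q=R/\kappa\in(0,1),\qquad h_q=(Ra/q-Mv)/\omega.
$$

**Lemma 4 (Comparison).** *For Borel functions $f_0,\dots,f_p\ge0$ of $(a,z)$, evaluated on the left at the solution of (6),*
$$
\mathbb E\Big[\sum_j\pi_jf_j\,;\ R>0\Big]=\int\sum_{j+l\le p}\varpi_{jl}\,f_j\,d\mathfrak m.\tag{10}
$$
*For Borel $F\ge0$ on $\mathbb R^n$,*
$$
\mathbb EF(h)\ge\int\sum_{j+l\le p}\varpi_{jl}\int_0^\infty\frac{F(h_q)}{\binom{j+l}{j}q^j(1-q)^l}\;\frac{\Theta^le^{-\Theta}}{l!}\;\frac{d\Theta}{\sqrt{2\pi(t^2+4\Theta)}}\;d\mathfrak m.\tag{11}
$$

*Proof.* By (9), $\pi_j\Delta(W'W)$ is the coefficient of $s^{p-j}$ in $\Delta(sW'W)$. Lemmas 1 and 3 and equation (8) give (10).

By Lemma 2, $\mathbb EF(h)$ is at least the expected sum of $F(h)$ over the solutions of (7) with $x>0$ and $\kappa>R$. We evaluate this sum by Lemma 1.

The second left side of (7) has density $\omega^{-p}\varphi_p(V'Mv/\omega)$ at zero. It is independent of $x$ and $\xi$, and it vanishes exactly when $h=h_q$. Since $e'(u-M'a)=-t$, the joint density of $x$ and the first left side, the latter at zero, is
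$$
\varphi_1(x)\,\varphi_d(u-M'a-xe)=\varphi_d(u-M'a)\,\frac{e^{-\Theta}}{\sqrt{2\pi}}.
$$
Also $Rx/\omega=\Theta q/(1-q)$. By Lemma 3 the Jacobian is
$$
\tfrac12R^{p-d}\sum_{i,l}c_{il}\;q^{-(p-i-l)}(1-q)^{-l}\,\Theta^l.
$$
Drop the nonnegative terms with $i+l>p$, and substitute $c_{p-j-l,l}=\varpi_{jl}\,j!/(j+l)!$. Finally, $x\mapsto\Theta$ maps $(\max\{0,-t\},\infty)$ bijectively onto $(0,\infty)$, with derivative $t+2x=\sqrt{t^2+4\Theta}$. This gives (11). ∎

### A.4 Proofs of the Main Results

*Proof of Theorem 1.* At the solution of (6), $t=-a'Ge$. The operator norm of an $n\times k$ standard normal matrix exceeds $\sqrt n+\sqrt k+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). In general we apply this with $k=J+1$. For unpenalised simplex weights at most $n$ donors are active, so $e$ lies in one of at most $J^n$ fixed subspaces of dimension at most $n+1$, and we may use a union bound. In either case
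$$
\mathbb P\{R>0,\ |t|>K\}\le\gamma/2.
$$

Let $\mathcal B_j$ be the set of $(a,z)$ such that $|t|\le K$ and $h_q\notin\mathcal H$ for every $q\in(0,1]$ with $q\ge q_\epsilon(j)$. These sets are Borel and increase with $j$. Take $F=1+\epsilon^{-1}\mathbf 1_{\mathcal H^c}$, so that $\mathbb EF(h)\le2$.

On $\mathcal B_j$, the first fraction in (11) is at least $1/\epsilon$. If $q\ge q_\epsilon(j)$, its numerator is at least $1/\epsilon$ and its denominator is at most one. If $q<q_\epsilon(j)$, its numerator is at least one and its denominator is at most $\mathbb P\{\operatorname{Bin}(p,q)\ge j\}\le\epsilon$.

The gamma density in (11) has mean $l+1\le n$. By Jensen's inequality, the inner integral is therefore at least $\epsilon^{-1}\{2\pi(K^2+4n)\}^{-1/2}$ on $\mathcal B_j$. Combining (10) and (11) gives
$$
\mathbb E\Big[\sum_j\pi_j\mathbf 1_{\mathcal B_j}\,;\ R>0\Big]\le2\epsilon\sqrt{2\pi(K^2+4n)}\le\gamma/4.
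$$

Suppose that the conclusion of the theorem fails and $|t|\le K$. Then the solution lies in $\mathcal B_j$ for every $j\ge(\lfloor\nu\rfloor-1)_+$. A sum of independent Bernoulli variables is at least the integer part of its mean with probability at least $1/2$ (Jogdeo and Samuels, 1968). Hence $\sum_j\pi_j\mathbf 1_{\mathcal B_j}\ge1/2$ on this event, whose probability is thus at most $\gamma/2$. ∎

*Proof of Proposition 1.* Project the data onto a uniformly random subspace of $\mathbb R^n$ of dimension $n-k$. The projected problem has the same form, so the expected number of solutions of its system (6) is at most one. We compute this number by Lemmas 1 and 3.

Choosing the subspace and then a uniform unit vector $a$ in it is equivalent to choosing $a$ first, taking a uniformly random basis $V$ of $a^\perp$, and keeping its first $p-k$ columns $V_1$. Relative to the right side of (10), the integral changes in three ways.

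1. The surface measure contributes the factor $|S^{n-k-1}|/|S^{n-1}|$.
2. The powers of $\omega$ and $R$ contribute $(\omega/R)^k$, and $\varphi_{p-k}(V_1'Mv/\omega)\ge(2\pi)^{k/2}\varphi_p(V'Mv/\omega)$.
3. The coefficient of $s^{p-j}$ in $\Delta(sW'W)$ is a sum over sets of $p-j$ rows. The rows are exchangeable when $V$ is random. Keeping $p-k$ of them multiplies the expected coefficient by $\binom{p-k}{p-j}/\binom{p}{p-j}=(j)_k/(p)_k$, where $(j)_k$ is a falling factorial.

Let $\bar\chi_i$ be the mean of the chi law with $i$ degrees of freedom. Then $(2\pi)^{k/2}|S^{n-k-1}|/|S^{n-1}|=\prod_{i=1}^k\bar\chi_{n-i}$, while $\bar\chi_i\bar\chi_{i+1}=i$ and $\bar\chi_i\le\sqrt i$. Equation (10) now gives
$$
\mathbb E\Big[\sum_j\pi_j\,(j)_k\,(\omega/R)^k;\ R>0\Big]\le\prod_{i=1}^k\frac{n-i}{\bar\chi_{n-i}}\le\prod_{i=1}^k\sqrt{n+1-i}.
$$

The sum $\sum_j\pi_j(j)_k$ equals $k!\,\sigma_k$, where $\sigma_k$ is the $k$th elementary symmetric function of the eigenvalues of $V'DV$. These eigenvalues lie in $[0,1]$ and sum to at least $\nu-1$, so $i\sigma_i\ge(\nu-i)_+\sigma_{i-1}$. Thus $k!\,\sigma_k\ge\prod_{i\le k}(\nu-i)_+$, which proves the first claim. The second follows from Markov's inequality and a union bound over $k\le n-1$. ∎

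*Proof of Corollary 1.* Apply Theorem 1 with $\mathcal H=\{h:\|\Pi h\|\le\chi_{k,1-\epsilon}\}$, and then Proposition 1. ∎

*Proof of Theorems 2 and 4.* Rescale $\Xi$ and $\Omega$ so that $I\preceq\Xi\preceq\varrho I$. Write $\mathcal E=\mathcal E_0+\mathcal E_1$, where the summands are independent centred Gaussian matrices with covariances $I\otimes\Omega$ and $(\Xi-I)\otimes\Omega$. Given $\mathcal E_1$, Theorem 1 and Proposition 1 apply with $\mathcal E_1$ absorbed into the means. Put $\widehat v=(1,-\widehat w')'$.

Fix a sign $\iota\in\{-1,1\}$. The function $\iota\beta(w)-b'\delta(w)$ is affine in each of $w$ and $b$, the admissible weights form a convex set, and the ball $\|b\|\le\Lambda$ is compact. The minimax theorem (Sion, 1958) and Assumption 3 give a nonrandom $b_\iota$ in this ball such that
$$
\iota\beta(w)\le L+b_\iota'\delta(w)\qquad\text{for all admissible }w.
$$
Let $f_\iota=\iota c-Qb_\iota$. Since $Q'c=0$, we have $\|f_\iota\|\le A$. Using $\delta(\widehat w)=r-Q'\mathcal E\widehat v$,
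$$
\iota(\widehat\theta-\theta)\le L+\Lambda R+f_\iota'\mathcal E\widehat v.\tag{12}
$$

Define $\tilde b_\iota=Q'\Xi f_\iota=-b_\iota+Q'(\Xi-I)f_\iota$, whose norm is at most $\Lambda_\varrho$. Then
$$
f_\iota'\mathcal E\widehat v=\tilde b_\iota'Q'\mathcal E_0\widehat v+U_\iota'\widehat v,\qquad U_\iota=\mathcal E'f_\iota-\mathcal E_0'Q\tilde b_\iota.\tag{13}
$$
The covariance of $Q'\mathcal E$ with $U_\iota$ is $(Q'\Xi f_\iota-\tilde b_\iota)\otimes\Omega=0$. Hence $U_\iota$ is independent of $(y,X)$ and of $\widehat w$. Its covariance is $\Omega$ multiplied by
$$
f_\iota'(\Xi-I)f_\iota+\|c\|^2+\|Q'(\Xi-I)f_\iota\|^2\le S_\varrho^2.
$$
Outside an event of probability at most $\alpha-2\gamma$, we therefore have $U_\iota'\widehat v\le z^*S_\varrho\,\omega(\widehat w)$ for both signs.

Given $\mathcal E_1$, apply Theorem 1 to
$$
\mathcal H=\{h:\tilde b_\iota'h\le\Lambda_\varrho z_{1-\epsilon/2}\text{ for both signs}\}.
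$$
The conditional imbalance is $r-Q'\mathcal E_0\widehat v$. Outside an event of probability at most $\gamma$, whenever the interval is finite,
$$
Q'\mathcal E_0\widehat v=\omega(\widehat w)h-(1/q-1)r\qquad\text{with }h\in\mathcal H,\ \widehat q\le q\le1.
$$
The first term in (13) is then at most $\Lambda_\varrho\{z_{1-\epsilon/2}\,\omega(\widehat w)+(1/\widehat q-1)R\}$. Proposition 1 lets us replace $\omega(\widehat w)$ by $\bar\omega$ at a further cost $\gamma$. Substituting in (12) for both signs proves Theorem 4, and $\varrho=1$ gives Theorem 2. ∎

*Proof of Corollary 2.* For $pq\le j$, Chernoff's bound gives $\mathbb P\{\operatorname{Bin}(p,q)\ge j\}\le\exp\{-(j-pq)^2/(2j)\}$. Hence
$$
q_\epsilon(j)\ge\frac{j-\sqrt{2j\log(1/\epsilon)}}{n-1},\tag{14}
$$
which proves the claim about $\widehat q$. Taking $k=\lceil\sqrt{\nu\log(n/\gamma)}\,\rceil$ gives
$$
\bar\omega\le R\,(n/\gamma)^{1/k}\frac{\sqrt n}{\nu-k}=(1+o(1))\frac{\sqrt n}{\nu}R.
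$$
Finally $z_{1-\epsilon/2}\le\sqrt{2\log(2/\epsilon)}=o(\sqrt n)$, which gives (5). The sufficient conditions follow from (2). ∎

*Proof of Theorem 3.* Fix $q\in(0,1)$ and a unit vector $\mu\in\mathbb R^n$. Give the donors zero means and independent noise with standard deviation $\sigma=(1-q)/\sqrt{2\log J}$. Give the treated unit independent noise with standard deviation $\varsigma$, pre-treatment mean $Q\mu$ and constant post-treatment mean $\pm\Lambda$. Then $\delta(w)=\mu$ and $\beta(w)=\pm\Lambda$ for all $w$, so Assumption 3 holds.

We first compare the donors' hull with the ball of radius $1-q$ about the origin. Let $R_\infty(y)=(\|y\|-1+q)_+$ be the distance to that ball. The maximum of $J$ standard normal variables is within $O(1)$ of $\sqrt{2\log J}$ in $L^4$. For fixed $y\ne0$, the donors furthest in the directions $\pm y/\|y\|$ are therefore within $O(\sigma\sqrt n)$ of $\pm(1-q)y/\|y\|$ in $L^4$. Also $\max_i\|X_i\|\le1-q+\sigma(\sqrt n+s)$ with probability at least $1-e^{-s^2/2}$. These two facts bound $R$ from above and below, and give, uniformly in $y$,
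$$
\|R(y)-R_\infty(y)\|_{L^4}=O(\sigma\sqrt n).\tag{15}
$$
The residual is the gradient of $R^2/2$, and $D$ is its Hessian. For the ball, the corresponding Hessian $D_\infty$ vanishes inside. Outside, it has one eigenvalue equal to $1$ and $n-1$ equal to $1-(1-q)/\|y\|$.

(i) Take $\varsigma=1/n$ and $J=\lceil\exp(n^6)\rceil$, so that $\sigma=O(n^{-3})$. Then $\|y\|\to1$ and $R\to q$ in probability. Gaussian integration by parts gives
$$
\mathbb E\nu=\varsigma^{-2}\,\mathbb E\big[\tfrac12R^2\,\big(\|y-\mu\|^2/\varsigma^2-n\big)\big],
$$
and the same identity holds for the ball. By (15) and the Cauchy–Schwarz inequality,
$$
\mathbb E\nu-\mathbb E\operatorname{tr}D_\infty=O(\sigma n/\varsigma^2)=O(1).
$$
Thus $\mathbb E\nu/n\to q$.

Next apply Theorem 1 with $\mathcal H=\{h:\mu'h\ge-z_{1-\epsilon}\}$. With probability at least $1-\gamma-o(1)$,
$$
1\le R/\widehat q+z_{1-\epsilon}\,\omega(\widehat w).
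$$
Here $\omega(\widehat w)=O(1/n)$ and $\log(1/\epsilon)=O(\log n)$. Since $\gamma$ is arbitrary, (14) gives $\nu/n\le q+o_P(1)$. As $\nu/n$ is bounded and its mean tends to $q$, it converges to $q$ in probability. Hence $nR/\nu\to1$.

The post-treatment mean $\Lambda$ with effects $\tau_t=-\Lambda$ gives the same law for the data as the mean $-\Lambda$ with effects $\tau_t=\Lambda$. Under this law an honest set contains both $\Lambda$ and $-\Lambda$ with probability at least $1-2\alpha$.

(ii) Fix $n$, let $J\to\infty$, and then let $\varsigma\to0$. By (15) and convexity, along subsequences in $J$ the residual maps converge almost surely and locally uniformly to that of the ball. If uniformly Lipschitz maps converge locally uniformly, their Jacobian determinants converge weakly-* in $L^\infty$ (Dacorogna, 2008, Chapter 8). Apply this to $y\mapsto y+s\,r(y)$ for $s\ge0$, and integrate against the density of $y$. Since $D$ is a projector, the iterated limit is
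$$
\mathbb E(1+s)^\nu=\mathbb E\det(I+sD)\longrightarrow(1+s)(1+sq)^{n-1}.
$$
Thus $\nu-1$ converges in law to $\operatorname{Bin}(n-1,q)$. Also $R\to q$ and $|\widehat\theta-\theta|\to\Lambda$ in probability. The last limit holds because, given $\widehat w$, the noise in $\widehat\theta$ is centred Gaussian with variance at most $\|c\|^2(\varsigma^2+\sigma^2)$.

Suppose that $\psi(\nu_1)<\Lambda/q_\alpha(\nu_1-1)$ for some $\nu_1$. Choose $q\in(q_\alpha(\nu_1-1),1)$ with $\psi(\nu_1)q<\Lambda$. The limiting probability of non-coverage is at least
$$
\mathbb P\{\operatorname{Bin}(n-1,q)\ge\nu_1-1\}>\alpha,
$$
which contradicts honesty. ∎
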